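# Memoryless column generation for smooth convex minimization: inner and outer acceleration do not multiply in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

García, Marín and Patriksson proposed to generate each column by several iterations of a descent method, so that the restricted master problem needs fewer columns. We determine what this achieves in the worst case for the unconstrained minimization, in unrestricted dimension, of a convex function with an $L$-Lipschitz gradient and an initial level set of diameter at most $D$. All columns are kept and the master problems are solved exactly. Consider deterministic, coordinate-free generators that retain nothing between calls, form a column from $k$ gradients, give sufficient decrease, and probe linear functions no farther than $k^2$ gradient steps. The best worst-case error after $N$ columns is of order $LD^2/(N(N+k^2))$, although $O(LD^2/(kN)^2)$ is attainable on quadratic functions. Better columns can even be harmful. One gradient step per column gives an error $O(LD^2/N^2)$, whereas $k\ge2$ steps of length $1/L$ give $\Theta(LD^2/(kN))$. Using $k\ge 2$ iterations of the algorithm as its own generator gives $\Theta(LD^2/(k^2N))$. The lower bounds also hold when columns are prolonged to the boundary of a sufficiently large ball.

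**Key words:** Column generation, nonlinear simplicial decomposition, subspace minimization, inner–outer iterations, acceleration, lower complexity bounds.

## 1 Introduction

### 1.1 Origin and results

A column generation algorithm divides its work between a generator, which produces a new point from the current one, and a restricted master problem (RMP), which combines the points produced. In simplicial decomposition the generator solves a linear program ([Hol74, vHo77]). In [LPR97] it solves a nonlinear approximation of the problem.

García, Marín and Patriksson [GMP03] allow the generator to be any truncated closed descent algorithm, including column generation itself. Their motivating picture is multiplicative: ten columns, each built from ten elementary ones, should do the work of a hundred. They prove convergence and finiteness results, and numerical support is given in [GMP03, GMP11].

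We ask whether this picture can be turned into a guarantee. We work in the setting where the constraints do not interfere, because there each level is known to accelerate on its own. The RMP improves the error of $N$ gradient steps from order $1/N$ to $1/N^2$, and an accelerated generator with $k$ gradients does the work of about $k^2$ gradient steps. If the gains multiplied, the error would be of order $1/(kN)^2$. This is attainable on quadratic functions (Proposition 2.5). For general smooth convex functions we obtain the following orders.

| Generator | Worst-case error divided by $LD^2$ |
|---|---|
| One gradient step (classical) | $O(1/N^2)$ |
| $k\ge2$ gradient steps of length $1/L$ | $\Theta(1/(kN))$ |
| Exact proximal step of length $S/L$, $S\ge1$ | $\Theta(1/(SN))$ |
| $k\ge2$ iterations of the algorithm in the first row | $\Theta(1/(k^2N))$ |
| Best $k$-step generator with decrease constant $1/4$ and reach $k^2$ | $\Theta(1/(N^2+k^2N))$ |

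The last row, whose terms are defined in Section 2.1, is the main result (Theorem 4.3). It says that the two gains add. In the three middle rows, the order is the one already guaranteed without any RMP (Theorem 4.4). Theorem 4.5 shows that, for a stationary generator of finite reach, a single non-degenerate call whose column leaves the gradient direction rules out acceleration.

### 1.2 Relations to subspace methods

Exact minimization over accumulated gradients gives the order $1/N^2$. This goes back to Nemirovski [Nem82]; see also [NaZ05, DrT20]. Minimization over the displacements of an inner method is used in SEBOOST [RHGZ16], where it is studied experimentally. Classical oracle arguments ([NeY83, Nes04]) count only the $kN$ gradients. They cannot give more than the order $1/(kN)^2$, which an uninterrupted run of Nesterov's method [Nes83] attains.

The closest negative result is that of Knyazev and Lashuk [KnL07]. They prove that variable preconditioning can slow fully orthogonalized conjugate gradients to the speed of steepest descent, and they observe a similar effect numerically with inner conjugate gradient iterations. In their theorem the adversary chooses the directions. Here the algorithm designer chooses the generator, and the adversary chooses only the objective.

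Kuruzov, Dorofeev and Gasnikov [KDG26] give lower bounds, on strongly convex functions, for exact subspace methods that use the current gradient and a restricted memory. Here the memory of the RMP is unrestricted. Like theirs, our construction prescribes a trajectory with an orthogonal initial segment and extends it by the interpolation theorem of [THG17].

## 2 The column generation method

Let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient on Euclidean spaces of any finite dimension. They need not be bounded below. An *instance* is a pair $(f,x^0)$ such that $f\in\mathcal F_L$ and $\{x\mid f(x)\le f(x^0)\}$ has diameter at most $D$. Its optimal value is $f^*$.

### 2.1 The algorithm

In [GMP03] a generated point is prolonged to the boundary of the feasible set. When that set is $\mathbb R^n$, the column becomes a ray, which gives Table 1. Bounded feasible sets are treated in Remark 4.2.

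**Table 1: The algorithm**

0. (*Initialization*): Let $X^0:=\{x^0\}$ and $t:=0$.
1. (*Column generation*): If $\nabla f(x^t)=0$, stop. Otherwise let $\hat y^t:=\mathcal G_t(f,x^t)$ and $d^t:=\hat y^t-x^t$.
2. (*Set augmentation*): Let $X^{t+1}:=X^t+\mathbb R_+d^t$.
3. (*RMP*): Let $x^{t+1}$ minimize $f$ over $X^{t+1}$. Increase $t$ by one and go to Step 1.

Let $E_N(L,D)$ be the supremum of $f(x^N)-f^*$ over all instances and all choices of minimizers. A stopped run has error zero.

A call $\mathcal G_t(f,x)$ inspects finitely many points $x+z_j$, where $z_1=0$, and returns $x+d$. Its *record* consists of $d$ and the triples $(z_j,f_j,g_j)$, where
$$f_j:=f(x+z_j)-f(x),\qquad g_j:=\nabla f(x+z_j).$$
A function $f'$ *reproduces* this record at $x'$ through a linear isometry $U$, possibly into a larger space, if
$$f'(x'+Uz_j)-f'(x')=f_j,\qquad \nabla f'(x'+Uz_j)=Ug_j\qquad\text{for all } j.$$

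**Assumption 2.1** (Memoryless, coordinate-free generator). *If $f'\in\mathcal F_L$ reproduces a record of $\mathcal G_t$ at $x'$ through $U$, then $\mathcal G_t(f',x')=x'+Ud$.*

**Definition 2.2** ($k$-step generator). A *$k$-step generator* inspects at most $k$ points per call. Each $z_j$ is a linear combination of $g_1,\dots,g_{j-1}$, and $d$ is a linear combination of all the $g_j$. The coefficients and the decision to stop are arbitrary functions of $t,N,L,D$ and of the values $f_i$ and inner products $g_i^{\rm T}g_l$ seen so far in the call. □

By induction on $j$, every $k$-step generator satisfies Assumption 2.1.

**Definition 2.3** (Decrease and reach). A generator has *decrease constant* $\sigma>0$ if
$$f(x+d)\le f(x)-\sigma\|\nabla f(x)\|^2/L$$
in every call with $f\in\mathcal F_L$. It has *reach* $K$ if, on every linear function with gradient $g\ne0$, it has $\|z_j\|\le K\|g\|/L$ for all $j$ and $d$ is a positive multiple of $-g$. □

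The first condition quantifies the descent assumption of [GMP03]. The second concerns linear functions only.

### 2.2 The basic upper bounds

Part (a) below adapts the argument of [Nem82] to cones. Part (b) is standard.

**Proposition 2.4** (Acceleration at one level).

(a) *If every $d^t$ is a positive multiple of $-\nabla f(x^t)$, then $f(x^N)-f(w)\le2L\|x^s-w\|^2/(N-s)^2$ for all $w$ and all $s<N$.*

(b) *Suppose that, for some $S>0$, every call satisfies*
$$f(\hat y)\le f(w)+\frac{L}{2S}\|w-x\|^2\qquad\text{for all }w.\tag{1}$$
*Then $E_N(L,D)\le2LD^2/(S(N+1))$. This remains true if the RMP is replaced by $x^{t+1}:=\hat y^t$.*

*Proof.* (a) Let $\Delta_t:=f(x^t)-f(w)$ and $g^t:=\nabla f(x^t)$. We may assume that $\Delta_N>0$. For $s\le i<t$, both $x^t+d^i$ and $x^s$ lie in $X^t$. Optimality of $x^t$ and convexity therefore give
$$(g^t)^{\rm T}g^i\le0,\qquad \Delta_t\le(g^t)^{\rm T}(x^s-w).$$
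The second inequality also holds for $t=s$. With sums over $s\le t<N$, put $v:=\sum\Delta_tg^t/\|g^t\|^2$ and $Z:=\sum\Delta_t^2/\|g^t\|^2$. Then $\|v\|^2\le Z\le v^{\rm T}(x^s-w)$, so $Z\le\|x^s-w\|^2$.

Since $x^t-g^t/L\in X^{t+1}$,
$$\|g^t\|^2\le2L(\Delta_t-\Delta_{t+1})\le2L\Delta_t^2(1/\Delta_{t+1}-1/\Delta_t).$$
Hence $\sum\|g^t\|^2/\Delta_t^2\le2L/\Delta_N$. The Cauchy–Schwarz inequality gives $(N-s)^2\le2LZ/\Delta_N$.

(b) Let $\Delta_t:=f(x^t)-f^*$. The choice $w=x$ shows that the iterates stay in the initial level set. The choice $w=x^t+\theta(x^*-x^t)$, with $x^*$ optimal and $\theta=2/(t+2)$, gives $\Delta_{t+1}\le(1-\theta)\Delta_t+\theta^2LD^2/(2S)$. The bound follows by induction. □

### 2.3 Instances of the algorithm

We use the elementary inequality
$$f(z^+)\le f(w)+\tfrac L2\big(\|z-w\|^2-\|z^+-w\|^2\big),\qquad z^+:=z-\nabla f(z)/L.\tag{2}$$

**Truncated gradient method.** Take $k$ steps $z\mapsto z^+$. Summing (2) and using monotonicity gives (1) with $S=k$. This is a $k$-step generator with decrease constant $1/2$ and reach $k$.

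**Proximal columns.** Let $\hat y$ minimize the right-hand side of (1). This subproblem belongs to the class of [LPR97]. The inspected points are $x$ and $\hat y$. Since $d=-(S/L)\nabla f(\hat y)$ characterizes $\hat y$, Assumption 2.1 holds. The reach is $S$.

**Nested column generation.** Run $k$ iterations of Table 1 from $x$, with gradient columns, and return the last iterate. This is the gradient counterpart of the method SD/SD of [GMP03]. Proposition 2.4(a) gives (1) with $S=k^2/4$.

**Truncated accelerated method** ([Nes83, Tse08]). Let $y_0=v_0=x$ and $\theta_0=1$, and let $\theta_{j+1}>0$ solve $(1-\theta_{j+1})/\theta_{j+1}^2=1/\theta_j^2$. Iterate
$$\bar y_j=(1-\theta_j)y_j+\theta_jv_j,\qquad y_{j+1}=\bar y_j^+,\qquad v_{j+1}=v_j-\nabla f(\bar y_j)/(\theta_jL),$$
and return $y_k$. Here $(j+2)/2\le1/\theta_j\le j+1$. Apply (2) at $\bar y_j$ with the comparison point $(1-\theta_j)y_j+\theta_jw$, use convexity, divide by $\theta_j^2$ and sum. This gives (1) with $S=(k+1)^2/4$.

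Taking $w=x-\nabla f(x)/(2L)$ in (1) gives the decrease constant $1/4$. On a linear function $\|v_j-x\|\le k^2\|g\|/L$, and $\bar y_j$ is a convex combination of $v_0,\dots,v_j$. Thus this $k$-step generator has reach $k^2$.

**Proposition 2.5** (The gains multiply on quadratics). *With the truncated accelerated method, every quadratic instance satisfies*
$$f(x^N)-f^*\le\frac{64LD^2}{(k+1)^2(N-1)^2},\qquad N\ge2.$$

*Proof.* This is polynomial preconditioning. The Hessian is positive definite, and $d=-\pi(\nabla^2f)\nabla f(x)$ for a fixed polynomial $\pi$. Let $\mu:=4L/(k+1)^2$ and $0<\lambda\le L$. Applying (1) to $\tau\mapsto\lambda\tau^2/2$ gives $(1-\lambda\pi(\lambda))^2\le\mu/(\lambda+\mu)$. Hence
$$\lambda\pi(\lambda)\le2,\qquad \pi(\lambda)\ge\frac1{2(\lambda+\mu)}.$$
In the Euclidean norm $\|z\|_*^2:=z^{\rm T}\pi(\nabla^2f)^{-1}z$, the columns are negative gradients and the gradient is $2$-Lipschitz. By (1), $f(x^1)-f^*\le\mu D^2/2$, so
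$$\|x^1-x^*\|_*^2\le4(f(x^1)-f^*)+2\mu D^2\le4\mu D^2.$$
Apply Proposition 2.4(a) in this norm with $s=1$. □

## 3 Construction of slow instances

Throughout this section $L=1$. We join the records of many calls into one objective function, on which each RMP returns the starting point of the next record.

### 3.1 Interpolation and regular records

Points $x_i$, values $F_i$ and gradients $G_i$ of a function in $\mathcal F_1$ satisfy
$$F_i\ge F_j+G_j^{\rm T}(x_i-x_j)+\tfrac12\|G_i-G_j\|^2\tag{3}$$
([Nes04, Thm. 2.1.5]). In particular, two minimizers over the same convex set have the same gradient. The converse below is from [THG17]; for the explicit formula, see also [Dro17].

**Lemma 3.1** (Interpolation). *Let finitely many triples $(x_i,F_i,G_i)$ satisfy (3) for all $i,j$. Put $p_i:=x_i-G_i$ and $\varphi_i:=F_i-\frac12\|G_i\|^2$, and define*
$$f(x):=\min\Big\{\sum\theta_i\varphi_i+\tfrac12\Big\|x-\sum\theta_ip_i\Big\|^2\ \Big|\ \theta\ge0,\ \sum\theta_i=1\Big\}.\tag{4}$$
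*Then $f\in\mathcal F_1$, $f(x_i)=F_i$ and $\nabla f(x_i)=G_i$. If $\nabla f(x)=G_j$, then $x-G_j$ is a convex combination of those $p_i$ for which (3) is an equality.*

*Proof.* The function $f$ is the Moreau envelope of the polyhedral function $\varphi(p):=\min\{\sum\theta_i\varphi_i\mid\sum\theta_ip_i=p\}$, with $\theta$ as in (4). Thus $f\in\mathcal F_1$. Moreover $\nabla f(x)=G$ holds exactly when $G\in\partial\varphi(x-G)$, and then $f(x)=\varphi(x-G)+\frac12\|G\|^2$.

Inequality (3) rearranges to $\varphi_i\ge\varphi_j+G_j^{\rm T}(p_i-p_j)$. Hence $\varphi(p_j)=\varphi_j$ and $G_j\in\partial\varphi(p_j)$. Any $p$ with $G_j\in\partial\varphi(p)$ minimizes $\varphi(p)-G_j^{\rm T}p$, which gives the last claim. □

From now on, a *record* is any finite list of triples $(z_j,f_j,g_j)$ satisfying (3), with $z_1=0$ and $f_1=0$, together with a vector $d$.

**Definition 3.2** (Regular record). Let $\kappa\ge1$ and $A\ge2$. A record is *$(\kappa,A)$-regular* if $u:=-g_1$ is a unit vector and there is a unit vector $e\perp u$ with the following properties. With $\beta_j:=-\kappa e^{\rm T}g_j$ and $r_j:=g_j+u$, for all $j$,

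- (R1) $\|g_j\|\le A$, $\ 0\le\beta_j\le A$, $\ \|r_j\|\le A\beta_j$, and $|r_j^{\rm T}d|\le A\beta_j\,u^{\rm T}d$;
- (R2) $|u^{\rm T}z_j|+\|z_j\|/\kappa\le A(f_j+A)$;
- (R3) $0<\|d\|\le A\kappa\,u^{\rm T}d$.

It is *oblique* if, in addition, $\|d-(u^{\rm T}d)u\|\ge\|d\|/A$. □

These conditions persist when $A$ increases.

The role of $e$ is the following. The first gradient of a call will be orthogonal to all old columns, as optimality in the RMP requires. The later gradients are under no such obligation. We give $e$ a component in the span of the old columns, so that the slope which the generator discovers along $e$ leads in a direction that the RMP has already searched.

### 3.2 Joining the records

For an integer $T\ge2$, let $m:=2\lceil16\ln T\rceil$. Then
$$m\le35\ln T,\qquad m^2\le700T.\tag{5}$$

**Theorem 3.3** (Joining records). *Let $q\ge1$ be an integer, $M:=mq$ and $K\ge0$, and suppose that*
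$$(K+2)M^2\le A\kappa^2T.\tag{6}$$
*Let $R_0,\dots,R_{T-1}$ be $(\kappa,A)$-regular records with displacements $d_t$. If $\kappa^2<T$, assume that they are oblique.*

*Then there are $f\in\mathcal F_1$, a number $\gamma>0$, orthonormal vectors $h_1,\dots,h_M$, linear isometries $U_t$, and points $a_0=0,a_1,\dots,a_M=x_0,x_1,\dots,x_{T-1}$ with the following properties. Here a block means one of the $m$ consecutive groups of $q$ indices in $\{1,\dots,M\}$.*

(a) *The vector $a_i-a_{i-1}$ is a positive multiple of $h_i$, with a factor that is constant on each block. The point $a_i$ is the unique minimizer of $f$ on $\operatorname{span}\{h_1,\dots,h_i\}$. For $i<M$ and $|\tau|\le K\gamma$, we have $\nabla f(a_i+\tau h_{i+1})=-\gamma h_{i+1}$.*

(b) *The function $f$ reproduces $R_t$ at $x_t$ through $U_t$. If (3) is strict between distinct triples of $R_t$, then each gradient $U_tg_j$ is attained at one point only.*

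(c) *The $m$ block sums of the $h_i$ and the vectors $U_0d_0,\dots,U_{t-1}d_{t-1}$ are linearly independent. The point $x_t$ is a combination of them with positive coefficients, and is the unique minimizer of $f$ on their span.*

(d) *We have $f(x_t)-f^*\ge T-t$. The set $\{x\mid f(x)\le f(0)\}$ has diameter at most $C_A\kappa T$, where $C_A:=2\cdot10^5A^8$.*

*Proof.* Define
$$\delta:=\frac1{5A},\quad B:=4A^2,\quad C:=50A^3B,\quad H:=60A^2CT,$$
$$\rho:=\kappa H,\quad \nu:=\min\{\kappa,\sqrt T\},\quad Y:=C\nu\sqrt T.$$
Note that $\delta^2C=2AB$ and $Y\le CT$.

We work in the orthogonal sum $\mathcal E\oplus\mathbb R^T\oplus\mathcal Z_0\oplus\dots\oplus\mathcal Z_{T-1}$. The space $\mathcal E=\mathbb R^M$ has the basis $h_1,\dots,h_M$, the space $\mathbb R^T$ has the basis $b_0,\dots,b_{T-1}$, and $\mathcal Z_t$ is a copy of the space of $R_t$. Let $w_t:=T^{-1/2}\sum_{i>t}b_i$.

*Step 1: Separated points in $\mathcal E$.* Arrange the blocks in $m/2$ pairs. Choose one block from each pair at random, and form the unit vector that equals $\sqrt{2/M}$ on the chosen blocks and zero elsewhere. By Hoeffding's inequality, two independent such vectors have inner product above $3/4$ with probability at most $\exp(-m/16)\le T^{-2}$. Hence there are such vectors $c_0,\dots,c_{T-1}$ with pairwise inner products in $[0,3/4]$.

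Replace $c_t$ by $-c_t$ if $e_t^{\rm T}d_t<0$, where $e_t$ is the vector $e$ of $R_t$. Put $c_T:=0$. Then
$$c_s^{\rm T}c_t\le\tfrac34\quad(s\ne t),\qquad(e_t^{\rm T}d_t)c_t\ge0\ \text{ componentwise}.\tag{7}$$
Let $\lambda:=\rho\sqrt{2/M}$ and $\xi_t:=2\lambda\sum_ih_i+\rho c_t$. The entries of $\xi_t$ lie in $[\lambda,3\lambda]$, so $\|\xi_t\|\le5\rho$. Let $a_i$ be the projection of $\xi_0$ onto $\operatorname{span}\{h_1,\dots,h_i\}$.

*Step 2: The isometries.* Fix $t$ and suppress it in the notation for $R_t$. Let $\Lambda$ be the linear map that fixes $u$ and multiplies $u^\perp$ by $\nu/\kappa\le1$. Write
$$\Lambda d=\|\Lambda d\|(u\cos\vartheta+v\sin\vartheta),$$
where $v\perp u$ is a unit vector and $0\le\vartheta<\pi/2$. Define
$$\chi:=\Lambda(u\cos\vartheta+v\sin\vartheta),\qquad\omega:=\Lambda(u\sin\vartheta-v\cos\vartheta).$$
Both vectors have norm at most one, and $\chi^{\rm T}d=\|\Lambda d\|$, $\omega^{\rm T}d=0$ and $\omega^{\rm T}u=\sin\vartheta$. By (R2),
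$$\max\{|\chi^{\rm T}z_j|,|\omega^{\rm T}z_j|\}\le\|\Lambda z_j\|\le\nu A(f_j+A).\tag{8}$$
The map
$$P_tz:=\delta\big[-(e^{\rm T}z)c_t+(\chi^{\rm T}z)b_t+\nu^{-1}(\omega^{\rm T}z)w_t\big]$$
has norm at most $\sqrt3\delta<1$. Let $J_t:=(I-P_t^{\rm T}P_t)^{1/2}$, regarded as an invertible map onto $\mathcal Z_t$. Then $U_t:=P_t+J_t$ is an isometry.

Let $g$ be a gradient of $R_t$, and let $(z',f',g')$ be a triple of $R_s$, where $s\ne t$. The product $(U_tg)^{\rm T}U_sz'$ is $\delta^2$ times a sum of four terms. They contain, respectively, $c_t^{\rm T}c_s$, $w_t^{\rm T}w_s$, $b_t^{\rm T}w_s$ and $w_t^{\rm T}b_s$. Each is at most $A^2(f'+A)$. For the first, use $|e^{\rm T}g|\le A/\kappa$ and (R2); for the others, use $\|g\|\le A$ and (8). Therefore
$$(U_tg)^{\rm T}U_sz'\le f'+A.\tag{9}$$

*Step 3: The iterates.* The component of $U_td$ orthogonal to $\mathcal E$ is
$$\tilde d_t:=U_td+\delta(e^{\rm T}d)c_t=\delta\|\Lambda d\|b_t+J_td.$$
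Let $\mu_t:=Y/\|\Lambda d\|$ and
$$x_t:=\xi_t+\sum_{i<t}\mu_i\tilde d_i,\qquad0\le t\le T.$$
The vectors $\mu_i\tilde d_i$ are mutually orthogonal and have norm at most $Y\kappa/\nu=C\kappa\sqrt T$. Hence $\|x_t\|\le6\rho$. The range of $U_t$ is orthogonal to $\tilde d_i$ for $i<t$.

We claim that every gradient $g$ of $R_t$ satisfies
$$(U_tg)^{\rm T}(x_s-x_t)\le\begin{cases}0,&s<t,\\-2B(s-t),&t<s\le T.\end{cases}\tag{10}$$
For $s>t$ and any vector $y$ in the space of $R_t$, the definitions give
$$(U_ty)^{\rm T}\sum_{t\le i<s}\mu_i\tilde d_i=\mu_t\big[y^{\rm T}d-\delta^2(e^{\rm T}y)(e^{\rm T}d)\big]+2AB(s-t-1)\,\omega^{\rm T}y.\tag{11}$$
Write $g=-u+r$, and let $\beta$ be the associated number in (R1).

The vector $U_tu$ is orthogonal to $\mathcal E$. Thus $(U_tu)^{\rm T}(x_s-x_t)$ vanishes for $s<t$. For $s>t$ it equals
$$Y\cos\vartheta+2AB(s-t-1)\sin\vartheta.\tag{12}$$
By (R3), $\cos\vartheta\ge1/(1+\nu A)$, so $Y\cos\vartheta\ge2B$. If $\sin\vartheta\ge1/A$, then (12) is at least $2B(s-t)$. If $\sin\vartheta<1/A$, then $\kappa^2\ge T$, since otherwise $\Lambda=I$ and obliqueness is contradicted. In this case $Y=CT$ and $\cos\vartheta\ge1/2$, so (12) is at least $2BT\ge2B(s-t)$.

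It remains to show that $(U_tr)^{\rm T}(x_s-x_t)\le0$ for $s\ne t$. By (7), the contribution from $\mathcal E$ is
$$\delta(\beta/\kappa)\rho\,(c_t^{\rm T}c_s-1)\le-\delta\beta H/4=-3ACT\beta.$$
For $s<t$ there is no other contribution. For $s>t$, (11), (R1) and (R3) bound the remaining contribution by
$$2A\beta\,\mu_tu^{\rm T}d+2A^2BT\beta\le2A\beta Y+2A^2BT\beta\le3ACT\beta.$$
This proves (10).

*Step 4: The data.* Let $\gamma:=5H/\lambda$ and $\Gamma:=(K+2)\gamma^2$. Since $\gamma^2=25M/(2\kappa^2)$, condition (6) gives $M\Gamma\le H/2$. In particular, $\gamma^2\le H/4$ and $K\gamma\le\lambda$. We prescribe the following groups of data.

| Group | Points | Values | Gradients |
|---|---|---|---|
| Initial $i$, $0\le i<M$ | $a_i+\tau h_{i+1}$, $\tau\in\{0,\pm K\gamma\}$ | $2H+(M-i)\Gamma-\gamma\tau$ | $-\gamma h_{i+1}$ |
| Main $t$, $0\le t<T$ | $x_t+U_tz_j$ | $-Bt+f_j$ | $U_tg_j$ |
| Main $T$ | $x_T$ | $-BT$ | $0$ |

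We regard the last group as having the single triple $(0,0,0)$.

Inequality (3) holds within each group. We show that it is strict between different groups. Let $\ell$ be the tangent affine function of the datum on the right-hand side of (3). For initial group $i$,
$$\ell(x)=2H+(M-i)\Gamma-\gamma h_{i+1}^{\rm T}x.$$
For main group $t$, the inequality $f_j-g_j^{\rm T}z_j\le f_1=0$ gives
$$\ell(x)\le-Bt+(U_tg_j)^{\rm T}(x-x_t).$$
When the datum on the left-hand side belongs to main group $s$, denote its triple by $(z',f',g')$. Its value is then $-Bs+f'$. There are five cases.

(i) *Tangent from main $t<T$, point from main $s\ne t$.* By (9) and (10), the right-hand side of (3) is at most $-Bs-B+f'+A+2A^2<-Bs+f'$.

(ii) *Tangent from main $T$, point from main $s<T$.* By (R2), $f'\ge-A$. The value is therefore at least $-BT+B-A>-BT+A^2/2$.

(iii) *Tangent from main $t$, initial point $a$.* The entries of $a$ lie in $[-\lambda,3\lambda]$, so $c_t^{\rm T}(a-\xi_t)\le4\rho$. Hence $\ell(a)\le4\delta A\rho/\kappa\le H$. The right-hand side is at most $H+\gamma^2+A^2$, while the value is at least $2H+2\gamma^2$.

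(iv) *Tangent from initial $i$, point from main $s$.* The $h_{i+1}$-coordinate of the point is at least $\lambda(1-\delta\|z'\|/\rho)$. By (R2), at this point
$$\ell\le-\tfrac52H+5\delta\|z'\|/\kappa\le-\tfrac52H+f'+A.$$
After adding $\gamma^2+A^2$, the result is still below $-BT+f'$.

(v) *Tangent from initial $i$, point from initial $i'\ne i$.* The last term of (3) equals $\gamma^2$. If $i'<i$, the value exceeds $\ell$ by at least $\Gamma-K\gamma^2=2\gamma^2$. If $i'>i$, then $\ell\le-\frac52H$ and the value is at least $2H$.

Define $f$ by (4). It reproduces every $R_t$. By convexity, it agrees with its tangent function on the segment spanned by an initial group, so its gradient is constant there. The last claim of Lemma 3.1, together with strictness between groups, gives the second claim of (b).

*Step 5: The restricted problems.* The gradient $\nabla f(x_t)=-U_tu$ is orthogonal to the subspace $\mathcal V_t:=\mathcal E+\operatorname{span}\{\tilde d_i\mid i<t\}$, which contains $x_t$. Thus $x_t$ minimizes $f$ on $\mathcal V_t$.

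Any other minimizer $x'$ has the same gradient. By Lemma 3.1 and strictness between groups, $x'-x_t$ lies in the range of $U_t$. Its component in $\mathcal Z_t$ is zero and $J_t$ is invertible, so $x'=x_t$.

The same argument applies to $a_i$ for $i<M$, with $\mathbb Rh_{i+1}$ in place of the range of $U_t$. Since $a_M=x_0$, this completes (a). Finally,
$$x_t=\Big[\xi_t+\delta\sum_{i<t}\mu_i(e_i^{\rm T}d_i)c_i\Big]+\sum_{i<t}\mu_iU_id_i.$$
By (7), the bracket is positive and constant on each block. The $b_i$-coordinates show linear independence. This proves (c).

*Step 6: The level set.* Since $\nabla f(x_T)=0$, we have $f^*=-BT$ and $f(x_t)-f^*=B(T-t)$. Also $f(0)-f^*\le3H$.

For any datum, let $p$ and $\varphi$ be as in Lemma 3.1. Then $\varphi\ge f^*$, by (3) with the tangent at $x_T$. For a datum of main group $t<T$,
$$f_j+A\le\varphi-f^*+A^2/2-B+A\le\varphi-f^*.$$
By (R2), $\|p\|\le7\rho+\kappa A(\varphi-f^*)$. The other data satisfy $\|p\|\le7\rho$.

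If $f(x)\le f(0)$, the minimizing weights in (4) therefore give
$$\|x\|\le7\rho+3\kappa AH+\sqrt{6H}\le7A\rho.$$
Since $14A\rho=168000A^8\kappa T$, claim (d) follows. □

## 4 Lower bounds for the column generation algorithm

### 4.1 From records to instances

**Lemma 4.1** (Slow trajectory). *Let $L=1$, $T=2N$ and $q=1$. Let the generator satisfy Assumption 2.1 and have reach $K$. Suppose that, for each $t<T$, $R_t$ is a record of $\mathcal G_{m+t}$, and that the hypotheses of Theorem 3.3 hold. Then, with $D_0:=2C_A\kappa N$,*
$$E_N(1,D_0)\ge N=\frac{D_0^2}{4C_A^2\kappa^2N}.\tag{13}$$
*In the instance constructed, each of the first $N$ RMPs has a unique solution.*

If the generator is specified only for $t<N$, we extend it by repeating its last rule.

*Proof.* Take $f$ from Theorem 3.3 and $x^0=0$. By (a), at $a_i$ it reproduces the record of $\mathcal G_i$ on $\tau\mapsto-\gamma\tau$. Hence the column at $a_i$ is a positive multiple of $h_{i+1}$, and $x^i=a_i$ for $i\le m$.

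By (b) and (c), induction gives $x^{m+t}=x_t$ and $d^{m+t}=U_td_t$ for $t<T$. The objective values are non-increasing, so (d) yields $f(x^N)-f^*\ge f(x_N)-f^*\ge N$. □

General $L$ and $D$ are reached by the substitution
$$f(x)=L\alpha^2\tilde f(x/\alpha),\qquad\alpha:=D/D_0.\tag{14}$$
It turns a generator for $\mathcal F_L$ into one for $\mathcal F_1$ with the same $k$, $\sigma$ and $K$. Since $D_0$ depends only on $A$, $\kappa$ and $N$, the scaling can be fixed before the records are computed.

**Remark 4.2** (Other master problems). By Theorem 3.3(a) and (c), the same iterates arise when the RMP is solved over the affine hull of the columns.

They also arise under the rule of [GMP03] on a sufficiently large ball centered at $x^0=0$. There $y^s:=x^s+\ell_sd^s$ is the prolongation to the boundary, and $X^t:=\operatorname{conv}\{0,y^0,\dots,y^{t-1}\}$. To see this, let the radius tend to infinity, so that $\ell_s\to\infty$. The vectors $y^s/\ell_s$, $s<t$, span the same space as the $d^s$ and converge to them. The coefficients of $x^t$ in this basis thus have positive limits. For a large radius, $x^t$ is therefore a convex combination of $0,y^0,\dots,y^{t-1}$ with all weights positive, and all inspected points are interior.

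Consequently, every lower bound below holds for these variants, with or without the dropping of zero-weight columns. □

### 4.2 The best possible generator

**Theorem 4.3** (The gains add). *For each $\sigma\in(0,1/2]$ there is $c(\sigma)>0$ such that, for all $k,N\ge1$, $K\ge0$ and $L,D>0$, every $k$-step generator with decrease constant $\sigma$ and reach $K$ satisfies*
$$E_N(L,D)\ge\frac{c(\sigma)\,LD^2}{N(N+k^2)+K\ln^2(N+1)}.$$
*If $\sigma\le1/4$ and $k^2\le K\le N(N+k^2)/\ln^2(N+1)$, then the infimum over these generators satisfies*
$$\frac{c(\sigma)}2\,\frac{LD^2}{N(N+k^2)}\ \le\ \inf E_N(L,D)\ \le\ \frac{10\,LD^2}{N(N+k^2)}.$$

The stated range for $K$ always contains $k^2$.

*Proof.* For the upper bound, choose the better of one gradient step and the truncated accelerated method. By Proposition 2.4, they give $2LD^2/N^2$ and $8LD^2/(k^2N)$, respectively.

For the lower bound, let $T:=2N$, $A:=280/\sigma$, and
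$$\kappa:=\Big\lceil\max\big\{k,\ \sqrt T,\ m\sqrt{(K+2)/T}\big\}\Big\rceil.$$
Then $\kappa^2\ge T$, and (6) holds with $q=1$. By (5), $\kappa^2N$ is at most an absolute multiple of $N(N+k^2)+K\ln^2(N+1)$. By Lemma 4.1 and (14), it suffices to find a function in $\mathcal F_1$ on which every call from the origin has a $(\kappa,A)$-regular record.

We use a Lipschitz version of the tridiagonal function of [Nes04]. Let $\eta(s):=\int_0^s\min\{\max\{\tau,0\},1\}\,d\tau$. This function is convex, non-negative and non-decreasing, and $\eta(s)\ge\max\{s,0\}-\frac12$. For $z=(\zeta,y)\in\mathbb R\times\mathbb R^\kappa$, define
$$W(y):=\frac2\kappa\sum_{i=1}^{\kappa-1}\eta\big(\sqrt\kappa\,|y_i-y_{i+1}|\big)-\frac{y_1}{\sqrt\kappa},$$
$$Q(z):=\zeta+\eta(\zeta)+W(y),\qquad\psi_0(z):=-\zeta+\eta(Q(z)).$$
These functions are convex and differentiable. Each partial derivative of $W$ has magnitude at most $4/\sqrt\kappa$, so $\|\nabla Q\|^2\le20$. Also $\nabla Q$ is $8$-Lipschitz. Hence $\psi_0\in\mathcal F_{28}$, and $\psi(z):=28\psi_0(z/28)$ belongs to $\mathcal F_1$.

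Call the generator on $\psi$ at the origin. Put $u:=(1,0)$ and $e:=(0,\kappa^{-1/2}(1,\dots,1))$. Then $g_1=-u$, and $e^{\rm T}\nabla Q=-1/\kappa$ everywhere. In the notation of Definition 3.2,
$$\beta_j=\eta'(Q(z_j/28))\in[0,1],\qquad r_j=\beta_j\nabla Q(z_j/28).$$
This gives the first three conditions of (R1).

If $y_i=0$ for all $i\ge j$, where $j\ge1$, then $\partial W/\partial y_i=0$ for all $i\ge j+1$. By induction, the $y_i$-component of $g_j$ vanishes for $i\ge j$. Since $k\le\kappa$, all the $z_j$ and $d$ lie in the hyperplane $y_\kappa=0$.

Let $V(y):=\kappa^{-1/2}\sum_{i<\kappa}|y_i-y_{i+1}|$. On this hyperplane $|y_i|\le\sqrt\kappa\,V(y)$, and therefore
$$\|y\|\le\kappa V(y),\qquad W(y)\ge V(y)-1,\qquad|\nabla W(y')^{\rm T}y|\le3V(y)\quad\text{for all }y'.$$
Moreover $\psi_0\ge-\zeta$ and
$$\psi_0\ge\eta(\zeta)+W-\tfrac12\ge\max\{\zeta,0\}+V-2.$$
After scaling, we obtain on the hyperplane
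$$\psi(z)\ge-\zeta,\qquad\max\{|\zeta|,V(y)\}\le\psi(z)+56.$$
Thus $|\zeta|+\|z\|/\kappa\le3(\psi(z)+56)$, which proves (R2).

For $d=(\zeta,y)$, sufficient decrease gives $\psi(d)\le-\sigma$. Hence $\sigma\le\zeta\le56$ and $V(y)\le56$. It follows that
$$\|d\|\le112\kappa\le A\kappa\,u^{\rm T}d,\qquad|r_j^{\rm T}d|\le280\beta_j\le A\beta_j\,u^{\rm T}d.$$
These are (R3) and the last condition of (R1). □

### 4.3 Three generators that lose the acceleration of the RMP

**Theorem 4.4** (Sharp orders for the instances). *Consider any of the following generators from Section 2.3:*

(a) *the truncated gradient method with $k\ge2$, where $S=k$;*

(b) *proximal columns with $S\ge1$;*

(c) *nested column generation with $k\ge2$, where $S=k^2/4$.*

*There is an absolute constant $c>0$ such that, for all $N\ge1$ and $L,D>0$,*
$$c\,\frac{LD^2}{SN}\le E_N(L,D)\le\frac{2LD^2}{SN}.$$

*Proof.* The upper bound is Proposition 2.4(b). The three generators commute with the scaling (14), so let $L=1$. Take $T=2N$ and $A=2100$.

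(a), (b). Let $\kappa:=\sqrt S$ and $K:=S$. By (5), condition (6) holds with $q=1$. On $\mathbb R^2$, with coordinate vectors $u$ and $e$, define
$$\psi(\zeta,y):=-\zeta+2\eta\big((\zeta-y/\kappa)/2\big).$$
This function belongs to $\mathcal F_1$. Its gradient is $-u+\beta(u-e/\kappa)$, where $\beta=\eta'((\zeta-y/\kappa)/2)$.

Gradient steps from the origin give $\beta_1=0$ and
$$\beta_{j+1}=\tfrac12+\tfrac12(1-1/k)\beta_j\in[\tfrac12,1].$$
The $j$th point has $y=\sum_{i<j}\beta_i/\kappa$ and $\zeta=2\beta_j+y/\kappa$. The proximal step is $d=(3\beta,\kappa\beta)$ with $\beta=S/(S+3)$, as one checks from $d=-S\nabla\psi(d)$.

In both cases, $d$ and all inspected points lie in $[0,3]\times[0,\kappa]$, where $\psi\ge-3$. Moreover $u^{\rm T}d\ge3/4$ and $e^{\rm T}d\ge\kappa/4$. The record is therefore $(\kappa,A)$-regular and oblique, and Lemma 4.1 applies.

(c) Let $u,v_2,\dots,v_{k+1}$ be orthonormal. Take $(z_1,f_1,g_1):=(0,0,-u)$ and, for $2\le j\le k+1$,
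$$z_j:=6u+4\sqrt k\sum_{2\le i<j}v_i,\qquad f_j:=-2-\frac{2(j-2)}k,\qquad g_j:=-\frac{v_j}{\sqrt k}.$$
Let $d:=z_{k+1}$.

Inequality (3) is strict for $i\ne j$. Its last term is $1/k$ when $i,j\ge2$, and is less than $1$ otherwise. For $i<j$, the linear term vanishes, and $f_i-f_j$ is at least $2/k$, or at least $2$ if $i=1$. For $i>j\ge2$, the linear term is $-4$ and $f_i-f_j>-2$. For $i>j=1$, it is $-6$ and $f_i>-4$.

Take $\kappa:=k$ and $e:=k^{-1/2}\sum_jv_j$. For $j\ge2$ we have $\beta_j=1$, $\|r_j\|\le2$, $|r_j^{\rm T}d|\le6=u^{\rm T}d$ and $\|z_j\|\le6+4k$. Also $\|d-6u\|=4\sqrt{k(k-1)}$. Hence the record is $(\kappa,A)$-regular and oblique.

Apply Theorem 3.3 to $T$ copies of this record, with $q=k$ and $K=0$. Condition (6) follows from (5).

By part (a) of that theorem, a call at $a_{ik}$ has the inner iterates $a_{ik+1},\dots,a_{(i+1)k}$. Its column is a positive multiple of a block sum, and the outer RMP returns $a_{(i+1)k}$. Thus $x^m=x_0$.

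The point $z_{j+1}$ lies in the cone generated by $-g_1,\dots,-g_j$, and $g_{j+1}$ is orthogonal to that cone. By part (b), a call at $x_t$ therefore has the unique inner iterates $x_t+U_tz_j$ and returns the column $U_td$. Part (c) gives $x^{m+t}=x_t$, and (13) follows as before. □

### 4.4 Leaving the gradient direction

**Theorem 4.5** (One oblique call suffices). *Fix $L$ and a generator that does not depend on $t$, $N$ or $D$, satisfies Assumption 2.1, and has finite reach. Suppose that in one of its records the gradients are linearly independent, $g_1^{\rm T}d<0$, and $d$ is not parallel to $g_1$. Then there is $c>0$, depending on the generator, such that*
$$\sup_{D>0}\frac{E_N(L,D)}{LD^2}\ge\frac cN\qquad\text{for all }N\ge1.$$

*Proof.* Rescale as in (14), with $\alpha$ chosen so that $L=1$ and $\|g_1\|=1$. By linear independence, there is a unit vector $e\perp g_1$ with $e^{\rm T}g_j<0$ for all $j\ge2$. If there is only one gradient, take any unit vector $e\perp g_1$.

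Take $\kappa=1$. Then $r_1=0$, $\beta_j>0$ for $j\ge2$, and $u^{\rm T}d>0$. Since the record is finite, it is $(1,A)$-regular and oblique for all sufficiently large $A$. Choose also $A\ge700(K+2)$, so that (6) holds for every $T$. Apply Lemma 4.1 to copies of this record. □

By contrast, Proposition 2.4(a) bounds the same supremum by $2/N^2$ when every column follows the negative gradient.

## 5 An illustration, and the scope of the results

Consider the comparison that motivates [GMP03], with $k^2$ gradients available for building columns. Storing each gradient as a column gives an error of at most $2LD^2/k^4$. Combining them first into $k$ columns by the nested method gives a worst-case error of order $LD^2/k^3$. By Theorem 4.3, no $k$-step generator with a fixed decrease constant and reach $k^2$ improves this order. More generally, such generators can attain the order $LD^2/(kN)^2$ only if $\min\{k,N\}$ stays bounded.

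These are statements about orders. The constants in the lower bounds are very small and have not been optimized, and the instance and its dimension depend on $N$. The results therefore do not conflict with the computing times in [GMP03], which also reflect the lower cost of a smaller RMP.

The lower bounds concern generators that are restarted at $x^t$ and treat all directions alike. They do not cover coordinate searches, Hessian information, or linear minimization over a polytope. Nor do they cover a generator that carries vectors from one call to the next, since such a generator can simply continue an accelerated run.

The reach condition is used only to produce the first $m=O(\log(N+1))$ columns. If an instance may prescribe these as its initial columns, the proof of Theorem 4.3 applies with $K=0$ and $x^0=x_0$, without any reach condition. Whether the condition can be removed for a start from a single point is left open.
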